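# The Cost of the Triangle Inequality for Dimension Reductions in $l_\alpha$

Claude

*Autonomous unpublished manuscript*

## Abstract

With the optimal quantile estimator, $k=O(\log n)$ stable random projections recover all $l_\alpha$ distances among $n$ points up to a constant factor. The estimates need not satisfy the triangle inequality, and the kernel matrix built from them need not be positive semidefinite. This study shows that, for $\alpha<2$, no better estimator or projection matrix can remove these defects at comparable cost.

If the estimates must satisfy the triangle inequality on the $n$ given points, the optimal number of projections is $2^{\Theta(n)}$ for $\alpha\le 1$ and $\Theta(n^{1/(\alpha-1)})$ for $1<\alpha<2$. The lower bounds assume nothing about the form of the estimator. They also hold for **arbitrary nonlinear sketches** of $k$ bits.

For the radial basis kernel, a positive semidefinite matrix requires $\Omega(n)$ projections for every $\alpha<2$, whereas $O(\log n)$ suffice at $\alpha=2$.

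## 1 Introduction

Li [1] showed that an $l_\alpha$ distance can be estimated from stable random projections by a single selection, with exponentially small error probability. That paper offers the triangle inequality as a reason to use $\alpha\ge1$, and closes by asking what happens to the theoretical properties of learning algorithms when estimates replace exact distances. We study two properties on which many such algorithms rest.

### 1.1 Pairwise Distances in Learning Algorithms

Fix $0<\alpha<2$. For $u,v\in\mathbb R^D$ let
$$d(u,v)=\sum_{i=1}^D|u_i-v_i|^\alpha,\qquad \rho(u,v)=d(u,v)^\beta .$$

- **Triangle inequality.** The function $\rho$ is a metric whenever $0<\beta\le\beta^*:=\min\{1,1/\alpha\}$, and $\beta=\beta^*$ gives the usual $l_\alpha$ metric. Pruning rules in nearest neighbor search and approximation guarantees in clustering depend on this.
- **Positive semidefiniteness.** The radial basis kernel $\exp(-\gamma d(u,v))$ is positive semidefinite. This makes SVM training a convex problem.

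### 1.2 Stable Random Projections

The method [2] stores $\mathbf R^{\mathrm T}u$ in place of $u$, where $\mathbf R\in\mathbb R^{D\times k}$ has i.i.d. symmetric $\alpha$-stable entries $S(\alpha,1)$. The coordinates $x_1,\dots,x_k$ of $\mathbf R^{\mathrm T}(u-v)$ are then i.i.d. stable with scale parameter $d(u,v)$.

The matrix is drawn without looking at the data. Each distance is estimated on demand from two sketches, so the $n\times n$ matrix of distances is never formed. Our lower bounds apply to methods that keep these two features.

## 2 The Metric Estimation Problem

### 2.1 Previous Estimators

The median [2], geometric mean [3] and optimal quantile [1] estimators have exponential tail bounds, but do not define metrics. Averages of small positive powers of $|x_j|$, which underlie the fractional power estimator [4], do define metrics, but have polynomial tails. We ask whether any method can be both a metric and highly reliable.

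### 2.2 The Issue of the Triangle Inequality

A *scheme* is a random pair $(\mathrm{sk},\mathrm{Est})$ of measurable maps, drawn independently of the data. Its estimate is $\hat\rho(u,v)=\mathrm{Est}(\mathrm{sk}(u),\mathrm{sk}(v))$. We consider two kinds of schemes of *size* $k$.

- **Linear:** $\mathrm{sk}(u)=\mathbf R^{\mathrm T}u$, where $\mathbf R\in\mathbb R^{D\times k}$ has any distribution. The estimator may depend on $\mathbf R$, and precision is unlimited.
- **Binary:** $\mathrm{sk}:\{0,1\}^D\to\{0,1\}^k$ is an arbitrary map.

A scheme *succeeds* on a set $S$ with distortion $C\ge1$ if, for all $u,v,w\in S$,
$$\rho(u,v)\le\hat\rho(u,v)\le C\rho(u,v),\qquad \hat\rho(u,w)\le\hat\rho(u,v)+\hat\rho(v,w).\tag{1}$$
Nothing is required outside $S$. In particular, $\mathrm{Est}$ need not be a norm, or even a metric, on the space of sketches.

### 2.3 Our Results

For constant distortion and large $D$, the optimal size of a linear scheme for $n$ points is as follows.

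| Requirement | $0<\alpha\le1$ | $1<\alpha<2$ | $\alpha=2$ [5] |
|---|---|---|---|
| Accuracy only [1] | $O(\log n)$ | $O(\log n)$ | $O(\log n)$ |
| Accuracy and triangle inequality | $2^{\Theta(n)}$ | $\Theta(n^{1/(\alpha-1)})$ | $O(\log n)$ |
| Accuracy and semidefinite kernel | $\Omega(n)$ | $\Omega(n)$ | $O(\log n)$ |

The lower bounds in the second row also hold for binary schemes.

Throughout, $c$ and $K$ are positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line. Logarithms are natural. We call $\beta\le\beta^*$ *admissible* if
$$\beta>\tfrac12\ \text{ (binary schemes)},\qquad \beta>\max\{0,1-1/\alpha\}\ \text{ (linear schemes)}.$$
Thus $\beta^*$ is always admissible, and $\beta=1/2$ is admissible for linear schemes.

## 3 The Lower Bound

The idea is simplest in $l_1$. Walk along a geodesic of length one and watch the estimated distance from the starting point. It must rise by a constant. A sketch of size $k$, however, cannot tell which end of a step much shorter than $1/k$ is nearer to the start. Such steps contribute almost nothing on average as long as they obey (1). The rise must therefore come from violations of (1), and there are only about $\log k$ scales at which these can supply it.

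### 3.1 A Random Path

Fix $k$, $C$ and $0<\delta\le1/2$, and let $L$ be a power of two. We will construct random points $P_0,\dots,P_L$ with two properties. The first is geometric.

**(P1)** There are a number $\lambda>0$ and an event $\mathcal E$ of probability at least $1-\delta$ on which
$$d(P_0,P_L)\ge\lambda/4,\qquad d(P_a,P_b)\le\lambda(b-a)/L\quad\text{for all }a<b.$$

To state the second, fix a deterministic scheme of size $k$ and put $F_t=\hat\rho(P_0,P_t)/\lambda^\beta$. For $0\le l\le\log_2L$, *level* $l$ consists of the $2^l$ dyadic subintervals of $(0,L]$ of length $L2^{-l}$. They have *indices* $j=1,\dots,2^l$ from left to right. For $I=(a,b]$ at level $l$, define the truncated increment
$$A_I=(F_b-F_a)\,\mathbf 1\{|F_b-F_a|\le h_l\},\qquad h_l=C2^{-l\beta}.$$
If $I$ has halves $I',I''$, let $\Delta_I=A_I-A_{I'}-A_{I''}$. If $I$ has length one, let $\Delta_I=A_I$. Then
$$A_{(0,L]}=\sum_I\Delta_I,\qquad |\Delta_I|\le3h_l.\tag{2}$$
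Write $p_I=\Pr(\Delta_I\ne0)$. The second property has an exponent $\theta\in(1-\beta,1)$.

**(P2)** For every deterministic scheme of size $k$, and every $I$ of level $l$ and index $j$,
$$|\mathrm E\Delta_I|\le K h_l\,p_I^{1-\theta}\,(k/j)^\theta .$$

### 3.2 Short Steps Are Nearly Reversible

**Lemma 1.** *If $L\ge8\log(1/\delta)$, there is a random path in $\{0,1\}^L$ that satisfies (P1), and satisfies (P2) with $\theta=1/2$ for binary schemes.*

**Proof:** See Appendix A. $\Box$

**Lemma 2.** *Let $\beta$ be admissible for linear schemes. There is $\theta=\theta(\alpha,\beta)\in(1-\beta,1)$ such that, for all $L$ and $\delta$, some random path in some $\mathbb R^{LB}$ satisfies (P1), and satisfies (P2) for linear schemes. If $\beta>1/2$, one can take $\theta=1/2$ and $B\le K\log(L/\delta)$.*

**Proof:** See Appendix B. $\Box$

### 3.3 Error Probability on Three Points

Define
$$\Phi(k,\delta)=\begin{cases}\delta\log(k/\delta),&\beta=1,\\ \delta^\beta k^{1-\beta},&\beta<1.\end{cases}$$

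**Lemma 3.** *Fix either kind of scheme and an admissible $\beta$. There is $c_0=c_0(\alpha,\beta)>0$ such that the following holds whenever $C\,\Phi(k,\delta)\le c_0$. In every dimension $D\ge D_0(k,C,\delta)$, there is a distribution on triples of points, of bounded diameter, on which every deterministic scheme of size $k$ fails with probability at least $\delta$.*

*For $\beta>1/2$ one can take $D_0=K(C^2k)^{1/(2\beta-1)}\log(Ck/\delta)$. For binary schemes with $\beta=1$, one can take $D_0=K(C^2k+\log(1/\delta))$.*

**Proof:** See Appendix C. $\Box$

For example, in $l_1$ at constant distortion, the failure probability is at least of order $1/\log k$. If the triangle inequality is dropped from (1), it can be $e^{-\Omega(k)}$ [1].

### 3.4 Sample Complexity Bounds

**Theorem 1.** *Let $\beta$ be admissible, $n\ge9$ and $D\ge D_0(k,C,4/n)$. Suppose that a linear or binary scheme of size $k$ succeeds with distortion $C$, with probability at least $1/2$, on each set of at most $n$ points. Then*
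$$\log(kn)\ge\frac{cn}{C}\quad(\beta=1),\qquad k\ge c\left(\frac{n^\beta}{C}\right)^{1/(1-\beta)}\quad(\beta<1).$$

**Proof:** Suppose $C\Phi(k,4/n)\le c_0$. Let $S$ be the union of $\lfloor n/3\rfloor$ independent triples from Lemma 3. Every realization of the scheme succeeds on $S$ with probability at most $(1-4/n)^{\lfloor n/3\rfloor}\le1/e$. By averaging, some fixed $S$ contradicts the hypothesis. Hence $C\Phi(k,4/n)>c_0$, which rearranges to the claim. $\Box$

Taking $\beta=\beta^*$ gives the lower bounds in the second row of the table.

For Hamming distance, constant $C$ and $D\ge K\log n$, the theorem gives
$$k\ge\min\{\Omega(D),\,2^{\Omega(n)}\}\ \text{ bits}.$$
So unless $D$ is exponential in $n$, no such sketch improves on storing the data by more than a constant factor.

### 3.5 The Radial Basis Kernel

**Theorem 2.** *Fix $\gamma>0$ and $n\ge9$, and let $D$ be sufficiently large in terms of $\alpha,k,C,n$. Suppose that a linear scheme of size $k$ returns estimates $\hat d$ such that, on each set of at most $n$ points, with probability at least $1/2$,*

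- *$d\le\hat d\le Cd$ for all pairs, and*
- *the matrix $[\exp(-\gamma\hat d(u,v))]$ is symmetric and positive semidefinite.*

*Then $k\ge cn/C$.*

**Proof:** Put $\hat\rho=\big(2(1-e^{-\gamma\hat d})/\gamma\big)^{1/2}$. When both conditions hold, the kernel matrix is a Gram matrix of unit vectors. Thus $\hat\rho$ is a Euclidean distance and satisfies the triangle inequality. For pairs with $\gamma d\le1$, we also have $\sqrt d\le\hat\rho\le\sqrt{2C}\sqrt d$.

Apply Lemma 3 with $\beta=1/2$ and distortion $\sqrt{2C}$. Linear schemes are closed under rescaling, so we may shrink the hard triples until $\gamma d\le1$ within each triple. The proof of Theorem 1 then gives $\sqrt{2C}\sqrt{4k/n}>c_0$. $\Box$

Linearity is essential here. On $\{0,1\}^D$, the distance $d$ is a squared Euclidean distance. A rounded Johnson–Lindenstrauss sketch of $O(\log n\cdot\log(nD))$ bits therefore gives a positive semidefinite kernel, and a metric estimate of $d^\beta$ for every $\beta\le1/2$. This also shows that the threshold $\beta>1/2$ for binary schemes is exact.

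## 4 A Matching Estimator

Let $\xi=|S(\alpha,1)|^{\alpha\beta}$ and $\mu(t)=\mathrm E\min\{\xi,t\}$. With ordinary stable random projections, define
$$\hat\rho(u,v)=\frac1{k\,\mu(k)}\sum_{j=1}^k|x_j|^{\alpha\beta}.\tag{3}$$
For $\beta\le\beta^*$ we have $\alpha\beta\le1$, so (3) always satisfies the triangle inequality.

**Theorem 3.** *Let $0<\beta\le1$ and $0<\epsilon<1$. There is $K'=K'(\alpha,\beta,\epsilon)$ such that, for any $n$ points in any dimension, with probability at least $0.9$ all the estimates (3) are within a factor $1\pm\epsilon$ of $\rho$, provided that*
$$\log k\ge K'n\quad(\beta=1),\qquad k\ge K'n^{\beta/(1-\beta)}\quad(\beta<1).$$

**Proof:** See Appendix D. $\Box$

Hence, for every constant $C>1$ and every admissible $\beta$, the optimal size of a linear scheme is $2^{\Theta(n)}$ if $\beta=1$ and $\Theta(n^{\beta/(1-\beta)})$ if $\beta<1$.

On $\{0,1\}^D$, each projection can be clipped and rounded to $O(\log(knD))$ bits before applying (3). This preserves the triangle inequality and, with high probability, the accuracy. The binary bound is therefore tight up to this logarithmic factor.

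## 5 The Related Work

Earlier lower bounds fix the estimator to be a norm of the difference of two sketches. Charikar and Sahai [6] treated linear maps into $l_1^k$, and Brinkman and Charikar [7] treated arbitrary maps into $l_1^k$. Regev [8] gave an information-theoretic proof of the latter result. These bounds are polynomial in $n$. They allow the map to depend on the data, so they are not comparable with ours.

The closest work is by Wang and Woodruff [9]. Their results give $k\ge2^{\Omega(\sqrt n)}$ for oblivious linear maps into $l_1^k$ with constant distortion. Li, Woodruff and Yasuda [10] achieved $k=2^{\tilde O(n)}$, even for $n$-dimensional subspaces. From [9] we take the idea of testing a sketch on independent sparse vectors at many scales. The argument there examines the norms of the columns of the sketching matrix, and so uses both linearity and the norm estimator. Theorem 1 needs neither. It shows that the triangle inequality alone is the obstruction.

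For kernels, random Fourier features [11] give positive semidefinite approximations with additive error. Cheng, Jiang, Wei and Wei [12] proved that these particular features fail to give relative error for the Laplacian kernel, and constructed a nonlinear embedding that succeeds. Theorem 2 rules out every short linear sketch.

Appendix A uses the standard chain rule argument from one-way communication complexity. The bound on expected leverage scores in Appendix B is the argument of Cohen et al. [13]. Theorem 3 is included to establish tightness and combines familiar tools: sums of fractional powers [4], and the control of large entries through leverage scores, as in [10].

## 6 Conclusion

For $\alpha<2$, the logarithmic sample complexity of the optimal quantile estimator is possible only because its estimates may violate the triangle inequality. We have determined the cost of forbidding such violations, and shown that nonlinear sketches cannot avoid it.

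We have not determined the exact cost of a positive semidefinite kernel. Theorem 2 gives $\Omega(n)$, while (3) with $\beta=1$ gives $2^{O(n)}$. By Theorem 3 with $\beta=1/2$, a better lower bound must use more than the triangle inequality for the kernel distance.

## Appendix A. Proof of Lemma 1

Let $X_1,\dots,X_L,Y_1,\dots,Y_L$ be independent uniform bits, and let $\pi$ be an independent uniform permutation. Coordinate $\pi(i)$ of $P_t$ is $Y_i$ if $i\le t$, and $X_i$ otherwise. Then $d(P_a,P_b)\le b-a$. By Hoeffding's inequality, $d(P_0,P_L)\ge L/4$ except with probability $e^{-L/8}$. This gives (P1) with $\lambda=L$.

**Information in one block.** Fix a level and let $M=\mathrm{sk}(P_0)$. Let $X^{(j)}$ be the part of $X$ in the interval of index $j$, and consider the conditional mutual information
$$\tau_j=\mathrm I\big(X^{(j)};M\mid X^{(>j)},\pi\big).$$
The chain rule gives $\sum_j\tau_j=\mathrm I(X;M\mid\pi)\le k$.

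Exchanging blocks $j-1$ and $j$ in both $X$ and $\pi$ preserves their joint law and leaves $P_0$ unchanged. Since the blocks are independent,
$$\tau_j=\mathrm I\big(X^{(j-1)};M\mid X^{(>j)},\pi\big)\le \mathrm I\big(X^{(j-1)};M,X^{(j)}\mid X^{(>j)},\pi\big)=\tau_{j-1}.$$
Therefore $\tau_j\le k/j$.

**A symmetric reference law.** Let $I=(a,b]$ have index $j$. For $a\le t\le b$, the value $F_t=\mathrm{Est}(M,\mathrm{sk}(P_t))/\lambda^\beta$ is a function of
$$\big(X^{(j)},X^{(>j)},Y,\pi,M\big).$$
Let $\mathsf P$ be the law of this tuple. Let $\mathsf Q$ be the law obtained by replacing its first entry with an independent uniform string. Then $\mathrm{KL}(\mathsf P\|\mathsf Q)=\tau_j$.

For $J=(a',b']\subseteq I$, exchange $X_i$ and $Y_i$ for all $i\in J$, keeping $M$ fixed. This preserves $\mathsf Q$ and exchanges $P_{a'}$ with $P_{b'}$, so it changes the sign of $A_J$. Thus $\mathrm E_{\mathsf Q}A_J=0$ for each such $J$, and $\mathrm E_{\mathsf Q}\Delta_I=0$.

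**Comparison.** Put $\eta=|\sqrt{\mathsf P}-\sqrt{\mathsf Q}|$. The standard Hellinger bound gives $\sum\eta^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$. Also $|\mathsf P-\mathsf Q|\le2\eta\sqrt{\mathsf P}+\eta^2$. By Cauchy–Schwarz,
$$|\mathrm E\Delta_I|\le3h_l\sum_{\Delta_I\ne0}|\mathsf P-\mathsf Q|\le3h_l\big(2\sqrt{p_I\tau_j}+\tau_j\big).$$
If $\tau_j\le p_I$, this is at most $9h_l\sqrt{p_I\tau_j}$. Otherwise the trivial bound $3h_lp_I$ is at most the same quantity. This proves (P2).

## Appendix B. Proof of Lemma 2

For $i\le LB$, let $g_i$ be standard normal and let $T_i$ be copies of a positive variable $T$. Let $\pi$ be a uniform permutation of the coordinates. All of these are independent. Set
$$P_t=\sum_{i\le tB}\sqrt{T_i}\,g_i\,e_{\pi(i)}.$$
We choose $T$, $B$ and an exponent $q\in(1,2]$ as follows, and put $\theta=1/q$.

- If $\beta>1/2$, take $T=1$, $q=2$ and $\kappa=B\,\mathrm E|g_1|^\alpha$. By Bernstein's inequality, with $B=O(\log(L/\delta))$, all the distances $d(P_{t-1},P_t)$ lie in $[\kappa/2,2\kappa]$ with probability at least $1-\delta$.
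- If $\beta\le1/2$, take $\Pr(T>t)=t^{-\alpha/2}$ for $t\ge1$. Fix $q$ with $\max\{1,\alpha\}<q<1/(1-\beta)$, which is possible by admissibility. Here $\Pr(|\sqrt{T_1}g_1|^\alpha>t)\sim\mathrm E|g_1|^\alpha/t$. Put $\kappa=\mathrm E|g_1|^\alpha B\log B$. Truncating the summands at $B\log B$ and applying Chebyshev's inequality shows that $d(P_{t-1},P_t)/\kappa\to1$ in probability. The same conclusion therefore holds for large $B$.

In both cases $\beta+\theta>1$. The steps have disjoint supports, so (P1) holds with $\lambda=2\kappa L$.

Both choices also satisfy
$$\mathrm E\min\{1,Ts\}^{q/2}\le K\,\mathrm E\frac{Ts}{1+Ts}\qquad\text{for all }s\in[0,\infty],\tag{4}$$
where the ratio is read as $1$ at $s=\infty$. This is immediate for $T=1$. In the second case, integrating the tail bounds the left side by $\frac q{q-\alpha}\min\{1,s^{\alpha/2}\}=\frac q{q-\alpha}\Pr(Ts\ge1)$, which gives (4).

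We now prove (P2). Let $I=(a,b]$ have index $j$. For $j=1$ the bound $3h_lp_I$ suffices, so assume $j\ge2$.

**Reversing an interval.** Let $r_i\in\mathbb R^k$ be the rows of $\mathbf R$. The vectors $y_i=\sqrt{T_i}\,r_{\pi(i)}$ are exchangeable, and the sketch of $P_t$ is $Z_t=\sum_{i\le tB}g_iy_i$. Since $P_0=0$, the value $F_t$ is a fixed function of $Z_t$.

Condition on $y_1,\dots,y_{aB}$. Let $\Sigma=\sum_{i\le aB}y_iy_i^{\mathrm T}$, with range $\mathcal V$ and pseudoinverse $\Sigma^+$. Put $|z|_\Sigma^2=z^{\mathrm T}\Sigma^+z$ on $\mathcal V$, and $|z|_\Sigma=\infty$ outside $\mathcal V$. Then $Z_a$ has density on $\mathcal V$ proportional to $\varphi(z)=\exp(-|z|_\Sigma^2/2)$.

Let $U,V$ be the increments of $Z$ over the two halves of $I$. Conditionally, $(U,V)$ is independent of $Z_a$ and has the same law as $(-V,-U)$. The involution
$$(z,U,V)\mapsto(z+U+V,\,-V,\,-U)$$
reverses the order of the three sketches, so it changes the sign of $\Delta_I$. It preserves the measure
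$$\min\{\varphi(z),\varphi(z+U+V)\}\,dz\,d\Pr(U,V),$$
where $dz$ is Lebesgue measure on $\mathcal V$. Hence $\Delta_I$ integrates to zero against this measure. If $I$ has length one, the same holds with its single increment $U$ and the map $(z,U)\mapsto(z+U,-U)$.

Subtracting this zero integral gives
$$\mathrm E\Delta_I=\mathrm E[\Delta_I\zeta],\qquad \zeta=\big(1-\varphi(Z_b)/\varphi(Z_a)\big)_+ .$$
By Hölder's inequality, $|\mathrm E\Delta_I|\le3h_l\,p_I^{1-\theta}(\mathrm E\zeta^q)^\theta$. It remains to show that $\mathrm E\zeta^q\le Kk/j$.

**Bounding $\zeta$.** Condition on all the $y_i$, and let $H=\sum_{aB<i\le bB}|y_i|_\Sigma^2$. If $H<\infty$, put
$$G=(\Sigma^+)^{1/2}Z_a,\qquad w=(\Sigma^+)^{1/2}(Z_b-Z_a).$$
These vectors are independent, $G$ is standard normal on $\mathcal V$, and $\mathrm E|w|^2=H$. Since $\zeta\le\min\{1,|\langle G,w\rangle|+|w|^2/2\}$, we have $\zeta^2\le2\langle G,w\rangle^2+|w|^2$.

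Thus $\mathrm E[\zeta^2\mid y]\le\min\{1,3H\}$, which also holds when $H=\infty$. Jensen's inequality and subadditivity give
$$\mathrm E[\zeta^q\mid y]\le3\sum_{aB<i\le bB}\min\{1,|y_i|_\Sigma^2\}^{q/2}.$$
For $i>aB$ we have $|y_i|_\Sigma^2=T_i|r_{\pi(i)}|_\Sigma^2$, and the two factors are independent. By (4),
$$\mathrm E\zeta^q\le K\sum_{aB<i\le bB}\mathrm E\frac{|y_i|_\Sigma^2}{1+|y_i|_\Sigma^2}.$$
The last ratio equals $y_i^{\mathrm T}(\Sigma+y_iy_i^{\mathrm T})^+y_i$, the leverage score of $y_i$ among $y_1,\dots,y_{aB},y_i$. These $aB+1$ scores are exchangeable, and their sum is a rank, hence at most $k$. Therefore
$$\mathrm E\zeta^q\le K\frac{(b-a)Bk}{aB+1}\le\frac{Kk}{j-1}\le\frac{2Kk}{j}.$$

## Appendix C. Proof of Lemma 3

Take the path from Lemma 1 or Lemma 2, and fix a deterministic scheme. For $I=(a,b]$, let $f_I$ be the probability that $\mathcal E$ holds and the scheme fails on $\{P_0,P_a,P_b\}$.

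If $\mathcal E$ holds and the scheme succeeds on this triple, then (1) gives
$$|F_b-F_a|\le C\rho(P_a,P_b)/\lambda^\beta\le h_l.$$
So the truncation in $A_I$ is active with probability at most $f_I+\delta$.

**The whole interval.** Let $I_0=(0,L]$. On $\mathcal E$, success implies $F_0=0$ and $1/4\le F_L\le C$. Since $|A_{I_0}|\le C$ always, (2) gives
$$\tfrac14\le2C(f_{I_0}+\delta)+\sum_I|\mathrm E\Delta_I|.\tag{5}$$

**Intervals of length one.** By (P2), their total contribution to (5) is at most
$$KCL^{-\beta}\sum_{j\le L}(k/j)^\theta\le KCk^\theta L^{1-\beta-\theta}.$$
Let $L\ge2$ be the least power of two that makes this at most $1/8$ and, in the binary case, satisfies $L\ge8\log(1/\delta)$. With $\theta=1/2$, this yields the stated values of $D_0$. Larger dimensions are handled by padding with zeros.

**Longer intervals.** We have $\Delta_I=0$ unless the truncation is active on $I$, $I'$ or $I''$. Thus
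$$p_I\le f_I+f_{I'}+f_{I''}+3\delta.$$
Put $N=k/\delta\ge2$ and $w_I=\min\{1,(N/j)^\theta\}$. Then
$$|\mathrm E\Delta_I|\le Kh_lw_I(p_I+\delta).$$
Indeed, if $w_I=1$ this follows from (2). Otherwise it follows from (P2), because
$$p_I^{1-\theta}(k/j)^\theta=w_I\,p_I^{1-\theta}\delta^\theta\le w_I(p_I+\delta).$$

Substituting into (5) and collecting terms, we obtain weights $\omega_I\ge0$, **which do not depend on the scheme**, such that
$$\tfrac18\le\sum_I\omega_I(f_I+\delta),\qquad W:=\sum_I\omega_I\le K\Big(C+\sum_Ih_lw_I\Big).\tag{6}$$

**The total weight.** At level $l$, the sum of the $w_I$ is at most $\min\{2^l,\,KN^\theta2^{l(1-\theta)}\}$. Since $\beta+\theta>1$,
$$W\le KC\Big(\sum_{2^l\le N}2^{l(1-\beta)}+N^\theta\sum_{2^l>N}2^{-l(\beta+\theta-1)}\Big)\le\begin{cases}KC\log N,&\beta=1,\\ KCN^{1-\beta},&\beta<1.\end{cases}$$
That is, $W\delta\le KC\,\Phi(k,\delta)$. If $c_0$ is small enough, then $W\delta\le1/16$, and (6) gives
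$$\sum_I\frac{\omega_I}{W}f_I\ge\frac1{16W}\ge\delta.$$

For the hard distribution, choose $I=(a,b]$ with probability $\omega_I/W$, draw the path conditioned on $\mathcal E$, and output $\{P_0,P_a,P_b\}$. The scheme fails with probability $\sum_I\omega_If_I/(W\Pr(\mathcal E))\ge\delta$. All distances $d$ within the triple are at most $\lambda$.

## Appendix D. Proof of Theorem 3

Here constants may also depend on $\epsilon$. We use three known facts.

- *Stable tails.* $\Pr(|S(\alpha,1)|>t)\sim c\,t^{-\alpha}$ as $t\to\infty$. Hence $\mu(t)$ has a finite positive limit if $\beta<1$, and $\mu(t)\sim c\log t$ if $\beta=1$.
- *Bennett's inequality.* For independent centered variables bounded in absolute value by $\Lambda$, with total variance at most $V$, the sum exceeds $m\Lambda$ in absolute value with probability at most $2\big(eV/(m\Lambda^2)\big)^m$.
- *Lewis weights* [14, 15]. For a subspace of $\mathbb R^D$ of dimension at most $n$, there are $s_i\ge0$ with $\sum_is_i^\alpha\le n$ such that $|z_i|\le s_i\|z\|_\alpha$ for every $z$ in the subspace.

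Let $\mathcal Z$ be the set of nonzero differences of data points, normalized so that $\|z\|_\alpha=1$. It has at most $n^2$ elements and spans at most $n$ dimensions.

**The largest projection.** For a column $R$ of $\mathbf R$ and $t^\alpha\ge n$, we claim that
$$\Pr\Big(\max_{z\in\mathcal Z}|\langle R,z\rangle|>t\Big)\le Knt^{-\alpha}.\tag{7}$$
Replace $R_i$ by zero whenever $s_i|R_i|>t/2$. This changes some entry with probability at most $Knt^{-\alpha}$. Afterwards the terms $z_iR_i$ are symmetric and bounded by $t/2$. Their total variance is at most
$$K\sum_{i:\,s_i>0}z_i^2(t/s_i)^{2-\alpha}\le Kt^{2-\alpha}.$$
Bennett's inequality with $m=2$ bounds the probability for one $z$ by $Kt^{-2\alpha}$. A union bound proves (7), since $n^2t^{-2\alpha}\le nt^{-\alpha}$.

**The truncated sums.** For each $z\in\mathcal Z$, the $k$ variables $\xi_j(z)=|(\mathbf R^{\mathrm T}z)_j|^{\alpha\beta}$ are independent copies of $\xi$. Put $r=\min\{1/\beta,3/2\}$. Let $m=2$ if $\beta=1$, and $m=2(1/\beta-1)/(r-1)$ otherwise. Define
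$$\Lambda=\frac{\epsilon\,k\mu(k)}{2m},\qquad \sigma=nk\Lambda^{-1/\beta}.$$
Up to constants, $\sigma$ equals $n/\log k$ if $\beta=1$, and $nk^{1-1/\beta}$ otherwise. So $\sigma$ is as small as we wish when $K'$ is large. In particular $\Lambda^{1/\beta}\ge n$. By (7), all the $\xi_j(z)$ are at most $\Lambda$, except with probability $K\sigma$.

The tail of $\xi$ gives $\mathrm E\min\{\xi,\Lambda\}^2\le K\Lambda^{2-r}$. By Bennett's inequality,
$$\Big|\sum_{j=1}^k\min\{\xi_j(z),\Lambda\}-k\mu(\Lambda)\Big|\le m\Lambda=\frac\epsilon2\,k\mu(k)\qquad\text{for all }z\in\mathcal Z,$$
except with probability $Kn^2(k\Lambda^{-r})^m\le K\sigma^2$.

Finally, $\mu(\Lambda)/\mu(k)\to1$ as $k\to\infty$. For large $K'$, all the sums $\sum_j\xi_j(z)$ therefore lie within $(1\pm\epsilon)k\mu(k)$ with probability at least $0.9$.
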